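\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\title{Tilted Mean Field Equilibria for One-Time\\ Investments in Electricity Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

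\begin{document}
\maketitle

\begin{abstract}
Mean field models of decarbonization combine a one-time investment in renewable capacity with a dynamic choice of fossil production, and presume that a single investment has no effect on the market. We determine the large population limit of the model of Carmona, Dayan{\i}kl{\i} and Lauri\`ere, extended by a smooth tax rate and a common cost that depend on average pollution. Investments are pure and observed, and production is chosen in open loop. Every subgame then has a unique equilibrium. We prove that a single investment reweights the coexisting mean field outcomes by an explicit exponential factor, which does not vanish with the size of the population. As a result, every limit of subgame perfect equilibria is a \emph{tilted equilibrium}, a notion introduced here. Conversely, if investments range over an interval and at most two outcomes coexist, and only at interior investment levels, every tilted equilibrium is a limit of approximate subgame perfect equilibria. The first implication extends to nonlinear potential games with terminal interaction. Tilted equilibria are the usual mean field equilibria if the tax rate does not decrease too fast, but otherwise the two can be far apart. When renewables are unprofitable and the common cost is large, an arbitrarily small tax leaves the mean field game with a unique equilibrium, in which nobody invests. Yet if producers decide in turn whether to build, the share of builders tends, in all subgame perfect equilibria, to a target chosen by the regulator.
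\end{abstract}

\section{Introduction}
\label{sec:intro}

The emissions of the electricity sector result from decisions taken on two time scales. Thermal plants are ramped up and down continuously, whereas a solar or wind farm is built once, in full view of the competitors. Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{CDL} proposed a mean field model containing both decisions, and used it to predict how much renewable capacity a carbon tax brings about. They singled out the time independent control as a source of difficulty, and suggested studying policies that react to the behavior of the producers. They describe an $n$-player game, but their analysis concerns its formal mean field limit.

We ask whether this formal limit is the true one. We keep the dynamics and the costs of \cite{CDL}, and add a tax rate $g$ and a common cost $h$, both smooth functions of the average pollution. The producers first invest. They then observe all the investments and play an open-loop production game. We shall see that this second game has a unique equilibrium, so that nobody can be rewarded or punished through the choice of a continuation. Moreover, one investment moves the average pollution by an amount of order $1/n$, while the idiosyncratic shocks move it by an amount of order $n^{-1/2}$. One would therefore expect each investor to be negligible.

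This expectation is wrong in general. At some levels of average investment, the production game ends near one of several pollution levels $y$, chosen at random. Let $V(r;y)$ be the cost of a producer with investment $r$ when the outcome is $y$. We prove that if a single producer invests $r'$ instead of $r$, the probability of $y$ is multiplied, up to normalization and a vanishing error, by
\begin{equation}
\label{eq:intro}
\exp\Big(-\frac{V(r';y)-V(r;y)}{\Theta}\Big),
\end{equation}
where $\Theta>0$ is an explicit ratio of noise to controllability. The producers take this influence into account. We call the resulting limit objects \emph{tilted equilibria}. Our main theorem says that all limits of subgame perfect equilibria are tilted equilibria. It also gives the converse, for approximate equilibria, when investments range over an interval and at most two outcomes coexist, at interior investment levels only. The factor \eqref{eq:intro} is not tied to the linear-quadratic structure: we obtain it for general potential games with terminal interaction as well.

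Two consequences follow for regulation. If the tax rate does not decrease too fast with pollution, and in particular in the original model of \cite{CDL}, the mean field game (MFG) is the right limit. On the other hand, assume that renewables are unprofitable and that the common cost is large. Then an arbitrarily small tax, which recedes when pollution is high, sustains any interior investment target, although the MFG has a unique equilibrium and predicts no investment. For sequential build-or-not decisions, this happens in \emph{every} exact subgame perfect equilibrium.

For games with only dynamic controls, limits of Nash equilibria are weak equilibria of the MFG of \cite{HMC,LL}. See \cite{Fischer,Lacker16} for open-loop controls and \cite{Lacker20} for closed-loop controls. In a weak equilibrium the mean field may be random, but each player takes its law as given. This last property is the one that fails here. A different failure, caused by punishments over an infinite horizon, was found in \cite{CR}. The question of which equilibria are selected was settled in examples in \cite{CDFP,DFT}. For potential games, the selection of minimizers was proved by Cecchin and Dianetti \cite{CD} in the linear-quadratic case, and by Daudin, Jackson and Seeger \cite{DJS} in the submodular case for generic initial conditions; see also \cite{GWZ}. The works closest to ours are \cite{DFT,CD}, from which we take the idea of reducing the game to a Burgers equation and to a control problem for the empirical mean. In those papers the initial condition is given, and the weights of several minimizers are identified by symmetry. Here the players choose the initial condition, and they may choose it exactly where the minimizer is not unique. We therefore need the response of the weights to perturbations of order $1/n$, in a model with no symmetry and no exact Cole--Hopf formula.

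In economics, the negligibility of small players is studied in \cite{FLP,AS}, where it is derived from noise in the observation of individual actions. Our noise acts only after the investments have been observed. Pivotal contributors are familiar from public goods with an exogenous threshold \cite{BL,ER}, and Barrett \cite{Barrett} showed that uncertainty about a climate threshold can destroy cooperation. Our costs are smooth and the threshold is created by the equilibrium itself. Climate policies that weaken when firms fail to invest appear in \cite{BiaisLandier}. Finally, \eqref{eq:intro} is a game-theoretic counterpart of the reweighting of pure states in the cavity method of statistical physics \cite{MPV}.

Section~\ref{sec:model} presents the model and the equilibrium notions, and Section~\ref{sec:main} states the main results. Section~\ref{sec:general} treats nonlinear games, Section~\ref{sec:regulator} introduces the regulator, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

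\section{Model for Electricity Producers}
\label{sec:model}

\subsection{The $n$-Player Model}

At time $0$, producer $i$ chooses an investment $R^i$ in a compact set $\cR\subset[0,R^{\max}]$. After observing the profile $\bR=(R^1,\dots,R^n)$, they choose the rate of change $N^i_t$ of their fossil production $\tilde N^i_t$. The irradiance shock $S^i$, the emission rate $E^i$, the cumulative pollution $P^i$ and the total production $Q^i$ satisfy
\begin{equation}
\label{eq:dyn}
\begin{gathered}
d\tilde N^i_t=N^i_t\,dt,\qquad dS^i_t=-S^i_t\,dt+\sigma_0\,d\check W^i_t,\qquad dE^i_t=\delta N^i_t\,dt+\sigma_1\,dW^i_t,\\
dP^i_t=E^i_t\,dt,\qquad Q^i_t=\kappa_1\tilde N^i_t+\kappa_2R^i(I_t+S^i_t),
\end{gathered}
\end{equation}
where $\tilde N^i,S^i,E^i,P^i$ start from $0$. The mean irradiance $I_t>0$ and the demand $D_t$ are continuous functions. The $2n$ Wiener processes are independent and generate the filtration $(\cF_t)$. Controls are in open loop: $N^i$ belongs to the space $\HH$ of square integrable $(\cF_t)$-progressive processes. A bar denotes an average over the producers.

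The running cost of \cite{CDL} is made of a ramping cost, a fuel cost, a penalty for missing the demand, and the revenue from sales when the average production is $q$:
\[
L(t,N,x,Q,q)=c_1N^2+p_1x+c_2(Q-D_t)^2-c_3\big(\rho_0+\rho_1(D_t-q)\big)Q .
\]
The expected cost of producer $i$ is
\begin{multline}
\label{eq:cost}
C^i_n=\E\Big[\underbracket{\int_0^TL(t,N^i_t,\tilde N^i_t,Q^i_t,\bar Q_t)\,dt+\tau|P^i_T|^2+p(R^i)}_{\text{Term 1}}\\
+\underbracket{n\big(G(\bar P_T)-G(\bar P_T-P^i_T/n)\big)}_{\text{Term 2}}+\underbracket{h(\bar P_T)}_{\text{Term 3}}\Big].
\end{multline}
Term~1 is the cost of \cite{CDL}, with its quadratic tax and its price of capacity $p$. Term~2 is a tax that reacts to the market. Each ton is charged at the marginal rate $g=G'$, evaluated at the average pollution reached with that ton, so the bill is close to $g(\bar P_T)P^i_T$. Term~3 is borne equally by everybody. It may be a climate damage, a collective levy or a rebate. The following condition is in force everywhere except in Section~\ref{sec:general}.

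\begin{condition}
\label{cond:standing}
We have $\tau,\sigma_0\ge0$, and the other constants are positive. The function $p$ is continuous. The functions $g$ and $h'$ belong to $C_b^\infty(\R)$, i.e.\ they are bounded together with all their derivatives.
\end{condition}

\subsection{The Mean Field Model}

For $q\in L^2(0,T)$ and $\lambda\in\R$, the optimal operating cost of a representative producer with investment $r$ is
\[
v(r,q,\lambda)=\inf_N\E\Big[\int_0^TL(t,N_t,\tilde N_t,Q_t,q_t)\,dt+\tau P_T^2+\lambda P_T\Big].
\]
The limit is described by a few explicit quantities. Let $\beta=c_3\rho_1$, $\bar c=c_2+\beta/2$, $\omega=\kappa_1\sqrt{\bar c/c_1}$, and
\begin{gather*}
e(t,u)=\frac{\cosh\omega(T-u)}{\cosh\omega(T-t)},\qquad
q^0_t=\frac{(2c_2+\beta)D_t+c_3\rho_0-p_1/\kappa_1}{2\bar c},\\
b_0(t)=\frac{\delta\tanh\omega(T-t)}{\omega\sqrt{2c_1}},\qquad
s_0(t)=\frac{\delta\kappa_2\sigma_0}{\kappa_1}\int_t^T(1-e(t,u))\exp(t-u)\,du .
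\end{gather*}
With $\psi(t)=(1+2\tau\int_t^Tb_0^2)^{-1}$ and $b=\psi b_0$, we set
\begin{equation}
\label{eq:constants}
\begin{gathered}
\Gamma=\int_0^Tb(t)^2dt,\qquad
\Theta(t,\varrho)=\frac{\sigma_1^2(T-t)^2+\varrho\,s_0(t)^2}{b_0(t)^2},\\
m(\bar R)=\frac{\psi(0)\delta}{\kappa_1}\int_0^T(1-e(0,u))\big(q^0_u-\kappa_2\bar RI_u\big)du=:m(0)-\ell\bar R .
\end{gathered}
\end{equation}
Note that $\Gamma>0$ and $\ell>0$. For a distribution of investments $\nu$, we write $\bar R=\int r\,d\nu$ and $\Theta_\nu=\Theta(0,\int r^2d\nu)$.

\begin{lemma}
\label{lem:mf}
Given $\nu$ and $\lambda$, there is a unique $q$ which equals the mean production when all producers respond optimally to $(q,\lambda)$. It is an affine function $q(\bar R,\lambda)$, and the corresponding mean pollution is $m(\bar R)-\Gamma\lambda$. There are constants $A_0$, $A_1$, $A_2\ge0$ (only the last being signed) and a polynomial $v_0$ such that
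\[
v\big(r,q(\bar R,\lambda),\lambda\big)=A_2r^2+(A_0+A_1\bar R-\ell\lambda)\,r+v_0(\bar R,\lambda).
\]
\end{lemma}

Accordingly, the total cost of the investment $r$ when the mean pollution is $y$ equals
\begin{equation}
\label{eq:V}
V(r;\bar R,y)=p(r)+h(y)+A_2r^2+\big(A_0+A_1\bar R-\ell g(y)\big)r+v_0(\bar R,g(y)).
\end{equation}
The consistency condition $y=m(\bar R)-\Gamma g(y)$ says that $y$ is a critical point of
\[
\Pi_{\bar R}(y)=G(y)+\frac{(y-m(\bar R))^2}{2\Gamma}.
\]
We denote by $\cM(\bar R)$ the nonempty compact set of minimizers of $\Pi_{\bar R}$.

\subsection{Equilibrium Notions}

By Theorem~\ref{thm:unique} below, the production game that follows a profile $\bR$ has a unique Nash equilibrium. In this equilibrium, we write $J^i_n(\bR)$ for the cost of producer $i$ and $w_n(\bR)$ for the law of $\bar P_T$. We also write $\nu_n(\bR)=\frac1n\sum_i\delta_{R^i}$.

\begin{definition}[Subgame Perfect Equilibrium]
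A profile $\bR\in\cR^n$ is an $\varepsilon$-subgame perfect equilibrium ($\varepsilon$-SPE) if $J^i_n(\bR)\le J^i_n(r',\bR^{-i})+\varepsilon$ for all $i$ and all $r'\in\cR$. It is an SPE if this holds with $\varepsilon=0$.
\end{definition}

The tolerance $\varepsilon$ concerns only the investments. The production game is always solved exactly.

\begin{definition}[MFG Equilibrium]
A pair $(\nu,y)$ is an MFG equilibrium if $y=m(\bar R)-\Gamma g(y)$ and every $r\in\supp\nu$ minimizes $V(\cdot\,;\bar R,y)$ over $\cR$.
\end{definition}

This is the notion of \cite{CDL}, except that the producers need not all invest the same amount. It does not depend on $h$. For the new notion, given $\nu$ and a probability measure $w$ on $\R$, we define the probability measures
\begin{equation}
\label{eq:tilt}
w^{r\to r'}(dy)\ \propto\ \exp\Big(-\frac{V(r';\bar R,y)-V(r;\bar R,y)}{\Theta_\nu}\Big)w(dy)\ \propto\ \exp\Big(\frac{\ell(r'-r)g(y)}{\Theta_\nu}\Big)w(dy).
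\end{equation}

\begin{definition}[Tilted Equilibrium]
\label{def:tilted}
A pair $(\nu,w)$ is a tilted equilibrium if $w$ is carried by $\cM(\bar R)$ and, for every $r\in\supp\nu$, the function
\[
r'\mapsto\cJ(r'\,|\,r)=\int V(r';\bar R,y)\,w^{r\to r'}(dy)
\]
attains its minimum over $\cR$ at $r'=r$.
\end{definition}

\begin{remark}
If $p$ is differentiable, the first order condition at an interior point $r$ is
\[
\int\partial_rV\,dw=\frac1{\Theta_\nu}\operatorname{Cov}_w\big(V,\partial_rV\big).
\]
A producer who took the law $w$ as given, as in a weak MFG equilibrium, would set the left-hand side equal to zero. The covariance is the marginal value of being pivotal.
\end{remark}

\section{Main Theoretical Results}
\label{sec:main}

\begin{theorem}
\label{thm:unique}
For every $n$ and every $\bR\in\cR^n$, the production game has exactly one Nash equilibrium in $\HH^n$.
\end{theorem}

The next theorem describes this equilibrium uniformly in the investments. Part (i) is a quantitative form, for our model, of the selection principle of \cite{CD}. Part (iii) is the formula announced in \eqref{eq:intro}.

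\begin{theorem}
\label{thm:cavity}
Let $\varphi\in C_b^\infty(\R)$. There is a constant $C$ such that the following holds for all large $n$, all $\bR\in\cR^n$, all $i$ and all $r'\in\cR$, with $\nu=\nu_n(\bR)$ and $w=w_n(\bR)$.
\begin{enumerate}[label=(\roman*)]
\item $\int(\Pi_{\bar R}-\min\Pi_{\bar R})\,dw\le Cn^{-1/2}$.
\item $\big|J^i_n(\bR)-\int V(R^i;\bar R,y)\,w(dy)\big|\le Cn^{-1/8}$.
\item $\big|\int\varphi\,dw_n(r',\bR^{-i})-\int\varphi\,dw^{R^i\to r'}\big|\le Cn^{-1/4}$.
\end{enumerate}
\end{theorem}

\begin{condition}
\label{cond:two}
We have $\cR=[0,R^{\max}]$. The set $\cM(\bar R)$ has at most two points for every $\bar R\in\cR$, and only one for $\bar R\in\{0,R^{\max}\}$.
\end{condition}

\begin{theorem}
\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A tilted equilibrium exists.
\item If $\bR_n$ is an $\varepsilon_n$-SPE and $\varepsilon_n\to0$, then the sequence $(\nu_n(\bR_n),w_n(\bR_n))$ is relatively compact for weak convergence, and all its limit points are tilted equilibria.
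\item Under Condition~\ref{cond:two}, every tilted equilibrium is the limit of such a sequence.
\end{enumerate}
\end{theorem}

If $g'>-1/\Gamma$, then $\Pi_{\bar R}$ is strictly convex. The measure $w$ is then the Dirac mass at its only critical point, and the tilt has no effect. This gives the following justification of the MFG of \cite{CDL}, which is the case $G=h=0$.

\begin{corollary}
\label{cor:mfg}
Assume that $g'>-1/\Gamma$ and $\cR=[0,R^{\max}]$. The limit points of $\varepsilon_n$-SPE with $\varepsilon_n\to0$ are exactly the pairs $(\nu,\delta_y)$ such that $(\nu,y)$ is an MFG equilibrium.
\end{corollary}

\section{Nonlinear Models}
\label{sec:general}

The same limit appears without any linear-quadratic structure in the interaction. In this section, $\cR$ is a compact metric space, $\Theta>0$ is a constant, and the state of player $i$ is $X^i_t=\int_0^ta^i_s\,ds+\sqrt\Theta\,W^i_t\in\R^d$, with an open-loop control $a^i$. Let $\mu_n$ be the empirical measure of the pairs $(R^j,X^j_T)$, and let $\mu_n^{-i}$ be that of the pairs with $j\ne i$. The cost of player $i$ is
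\[
p(R^i)+\E\Big[\frac12\int_0^T|a^i_t|^2dt+n\big(F(\mu_n)-F(\mu_n^{-i})\big)+h(\mu_n)\Big].
\]
We equip the probability measures on $\cR\times\R^d$ with the bounded Lipschitz distance $\mathbf d$.

\begin{condition}
\label{cond:general}
The function $F$ has a linear functional derivative $f(r,x,\mu)$, normalized by $\int f(\cdot,\cdot,\mu)\,d\mu=0$. The functions $p$, $f$ and $h$ are bounded and uniformly continuous. For fixed $n$ and $\bR$, the quantity $nF(\mu_n)+h(\mu_n)$ is a $C^2$ function of the terminal states, with bounded first and second derivatives.
\end{condition}

Let $\gamma$ be the law of $\sqrt\Theta\,W^1_T$ and let $\mathcal H$ denote relative entropy. The outcome is now a measure $\mu$, and we set
\begin{gather*}
\cM(\nu)=\argmin\big\{F(\mu)+\Theta\,\mathcal H(\mu\,|\,\nu\otimes\gamma):\ \mu\text{ has first marginal }\nu\big\},\\
V(r;\mu)=p(r)+h(\mu)-\Theta\log\int\exp\big(-f(r,x,\mu)/\Theta\big)\gamma(dx).
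\end{gather*}
Tilted equilibria are defined as in Definition~\ref{def:tilted}, using the first expression in \eqref{eq:tilt}. We write $w_n(\bR)$ for the equilibrium law of $\mu_n$.

\begin{theorem}
\label{thm:general}
Assume Condition~\ref{cond:general}. Every profile $\bR$ is followed by a unique Nash equilibrium. If $\bR_n$ is an $\varepsilon_n$-SPE and $\varepsilon_n\to0$, then $(\nu_n(\bR_n),w_n(\bR_n))$ is relatively compact, and all its limit points are tilted equilibria.
\end{theorem}

No convexity is assumed, and $\cM(\nu)$ may be infinite.

\section{Models with a Regulator}
\label{sec:regulator}

We return to the electricity model, with $R^{\max}=1$. A regulator wants the average investment to reach a target $R^*\in(0,1)$, for instance the level that cooperating producers would choose. We consider the unfavorable case in which renewables never pay for themselves.

\begin{condition}
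\label{cond:unprofitable}
The function $p$ is convex and $C^2$ on $[0,1]$, and $d_0:=p'(0)+\min(A_0,A_0+A_1)>0$.
\end{condition}

The regulator picks any bound $0<\bar g<\min(d_0/\ell,\ 2\ell R^*/\Gamma)$, however small, and announces the rate
\begin{equation}
\label{eq:tax}
g(y)=\frac{\bar g}2\Big(1-\tanh\frac{4(y-y^*)}{\Gamma\bar g}\Big)\in(0,\bar g),\qquad y^*=m(R^*)-\frac{\Gamma\bar g}2 .
\end{equation}
The common cost is $h=\Lambda h_0$, where $\Lambda\ge0$, the function $h_0$ is strictly increasing, and $h_0'\in C_b^\infty(\R)$. One example is the damage $h_0(y)=y$. Another is $h_0=-g$, which credits each producer with $\Lambda$ tons at the prevailing rate.

When $\cR=\{0,1\}$, we also consider the \emph{sequential game}. The producers decide one after the other whether to build, each observing the earlier decisions, and the production game is played afterwards. This is a finite game of perfect information with costs $J^i_n$, so it has subgame perfect equilibria.

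\begin{theorem}
\label{thm:regulator}
Assume Condition~\ref{cond:unprofitable}, let $\cR$ be $[0,1]$ or $\{0,1\}$, and let $g$ be given by \eqref{eq:tax}. There is a finite $\Lambda_0$, which depends on the data, including $\bar g$ and $h_0$, but not on $n$, such that:
\begin{enumerate}[label=(\roman*)]
\item For every $\Lambda$, the MFG has exactly one equilibrium, and in it nobody invests.
\item If $\cR=[0,1]$ and $\Lambda>\Lambda_0$, there is a tilted equilibrium with $\nu=\delta_{R^*}$. It is a limit of $\varepsilon_n$-SPE with $\varepsilon_n\to0$.
\item If $\cR=\{0,1\}$ and $\Lambda>\Lambda_0$, there are integers $k_n^-\le k_n^+$ with $k_n^\pm/n\to R^*$ and the following properties for large $n$. Every profile with $k_n^+$ builders is an exact SPE. In every subgame perfect equilibrium of the sequential game, the number of builders lies between $k_n^-$ and $k_n^+$.
\end{enumerate}
\end{theorem}

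The MFG thus predicts a pollution of at least $m(0)-\Gamma\bar g$, while the limiting pollution in (ii) and (iii) is at most $m(0)-\ell R^*$. Allowing for a random mean field does not remove the discrepancy. Indeed $V(\cdot\,;\bar R,y)$ is strictly increasing for every $y$, so no producer who took the law of $y$ as given would invest. Nor is the large common cost sufficient by itself. By Theorem~\ref{thm:main}(ii), under a constant rate in $[0,\bar g]$ the average investment in $\varepsilon_n$-SPE tends to $0$, whatever $\Lambda$ is.

\section{Conclusion}
\label{sec:conclusion}

When an observed one-time investment precedes the dynamic game, the large population limit of the models studied here is described by tilted equilibria. They agree with MFG equilibria when the production stage has a single possible outcome. At a tipping point, each investor keeps an influence of order one, and a regulator can put this influence to use.

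Our proofs rely on a potential structure, on open-loop production, and on pure investments observed without error. We expect independent errors of fixed size in the installed capacities to remove the tilt, in the spirit of \cite{FLP}, but we do not prove this. We also leave open the case of closed-loop production, and the converse in Theorem~\ref{thm:main} for exact equilibria or for more than two coexisting outcomes.

\appendix
\section{Proofs of Theorems}

We write $\|\cdot\|$ for the $L^2$ norm on $\Omega$ or on $\Omega\times[0,T]$. Constants $C$ and symbols $O(\cdot)$ are uniform in $n$, $\bR$ and $i$. A subscript $n$ on $\omega,b,\Gamma,m,\ell,\Theta,\Pi$ means that $\bar c$ is replaced by $\bar c+\beta/(2n)$ in the definitions. This changes the coefficients by $O(1/n)$.

The functions $b_0(t)/(T-t)$ and $s_0(t)/(T-t)$ extend smoothly to $t=T$, and the first one is positive on $[0,T]$. Hence $\Theta_n$, $1/\Theta_n$, $\partial_t\Theta_n$ and $\partial_\varrho\Theta_n$ are uniformly bounded on $[0,T]\times[0,(R^{\max})^2]$, and $\int_0^tb_n^2\ge t/C$. For a given profile, $\Theta_n(t)$ stands for $\Theta_n(t,\frac1n\sum_i|R^i|^2)$. Finally, we set $G_n=G+h/n$.

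We first reduce the averaged problem to one dimension. With $x_t=\int_0^t\bar N_s\,ds$, let
\[
\Psi_n(\bar N)=\E\Big[\int_0^T\Big(L(t,\bar N_t,x_t,\bar Q_t,0)+\frac\beta2\big(1+\tfrac1n\big)\bar Q_t^2\Big)dt+\tau\bar P_T^2\Big].
\]

\begin{lemma}
\label{lem:reduction}
There are an affine homeomorphism $\bar N\mapsto a$ of $\HH$ and an $(\cF_t)$-Wiener process $B$ such that $\Psi_n(\bar N)-\frac12\|a\|^2$ does not depend on the control, and $\bar P_T=Y_T$, where
\begin{equation}
\label{eq:Y}
dY_t=b_n(t)\Big(a_t\,dt+\sqrt{\Theta_n(t)/n}\;dB_t\Big),\qquad Y_0=m_n(\bar R).
\end{equation}
Moreover, $\|\bar Q-q^{\bar R}-\mathcal Ka\|\le Cn^{-1/2}(1+\|a\|)$, where $q^{\bar R}\in L^2(0,T)$ is affine in $\bar R$, $\mathcal K$ is a bounded linear operator on $L^2(0,T)$, and neither depends on $n$. The same statements hold for $n=\infty$, that is, for deterministic controls with the noises and the terms in $1/n$ removed.
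\end{lemma}

\begin{proof}
In this proof all coefficients are computed with $\bar c+\beta/(2n)$. Up to terms that do not depend on the control, the integrand of $\Psi_n$ is $c_1[\dot x_t^2+\omega^2(x_t-\xi_t)^2]$, where
\[
\kappa_1\xi_t=q^0_t-\kappa_2\bar RI_t-\frac{\kappa_2}n\sum_iR^iS^i_t .
\]
This is the tracking problem of \cite{BSV}, and we complete the square. Let $\eta_t=\omega\tanh\omega(T-t)$ and $\zeta_t=\omega^2\E[\int_t^Te(t,u)\xi_u\,du\,|\,\cF_t]$. Then $\dot\eta=\eta^2-\omega^2$, the drift of $\zeta$ is $\eta\zeta-\omega^2\xi$, and $\eta_T=\zeta_T=0$. It\^o's formula for $\eta x^2-2\zeta x$ shows that the expected running cost equals a constant plus $\frac12\|a^0\|^2$, where $a^0=\sqrt{2c_1}(\dot x+\eta x-\zeta)$. Solving for $x$ gives
\begin{equation}
\label{eq:x}
x_t=\int_0^te(s,t)\Big(\zeta_s+\frac{a^0_s}{\sqrt{2c_1}}\Big)ds .
\end{equation}
We have $\int_s^Te(s,t)\,dt=\eta_s/\omega^2$ and $\int_t^u\eta_se(s,u)\,ds=1-e(t,u)$. Since $\bar P_T=\int_0^T(\delta x_t+\sigma_1\bar W_t)\,dt$, the stochastic Fubini theorem yields
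\[
\bar P_T=\delta\int_0^T(1-e(0,u))\E[\xi_u]\,du+\int_0^Tb_0a^0\,dt+\frac1n\sum_i\int_0^T\big(\sigma_1(T-t)\,dW^i_t-R^is_0(t)\,d\check W^i_t\big).
\]
By L\'evy's characterization, the last term is $\int_0^Tb_0\sqrt{\Theta/n}\,dB$ for a Wiener process $B$.

Let $Y^0_t$ be the right-hand side with its last two integrals stopped at $t$. Since $\dot\psi=2\tau b^2$, It\^o's formula for $\tau\psi|Y^0|^2$ gives
\[
\tfrac12\|a^0\|^2+\tau\E[\bar P_T^2]=\text{constant}+\tfrac12\|a\|^2,\qquad a=a^0+2\tau bY^0 .
\]
The process $Y=\psi Y^0$ satisfies \eqref{eq:Y}, and $Y_T=\bar P_T$. The change of control is inverted by \eqref{eq:Y}, the relation $a^0=a-2\tau b_0Y$, and \eqref{eq:x}. These formulas express $\bar Q$ as the sum of a deterministic term affine in $\bar R$, a bounded linear function of $a$, and a noise of norm $O(n^{-1/2})$. Replacing the coefficients by their limits costs $O((1+\|a\|)/n)$.
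\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mf}]
Split a control into its mean and its centered part. The cost is the sum of the noiseless cost $j_0(x;r,q,\lambda)$ of the mean path $x$, and of a variance term that involves only $r$ and the centered part. Both are strongly convex quadratic functions of the control. Hence $v$ is a polynomial of degree at most two in $(r,q,\lambda)$. It is convex in $r$, because the cost is jointly convex in $(r,N)$.

The optimal mean path is affine in $r$, so its average under $\nu$ is the optimal mean path for $r=\bar R$. The first order condition for this path, together with $q=Q=\kappa_1x+\kappa_2\bar RI$, is exactly the first order condition for the strongly convex functional
\[
j_0(x;\bar R,0,\lambda)+\frac\beta2\int_0^TQ_t^2\,dt=\Psi_\infty+\lambda\bar P_T .
\]
By Lemma~\ref{lem:reduction}, its unique minimizer is $a=-\lambda b$. Thus $q(\bar R,\lambda)=q^{\bar R}-\lambda\mathcal Kb$, the mean pollution is $m(\bar R)-\Gamma\lambda$, and the minimum has the form $c(\bar R)+\lambda m(\bar R)-\Gamma\lambda^2/2$. By the envelope theorem, the derivative of this minimum in $\bar R$ equals $\partial_r\min_xj_0$ at $r=\bar R$ and $q=q(\bar R,\lambda)$. The variance term does not involve $\lambda$. Therefore the coefficient of $r\lambda$ in $v(r,q(\bar R,\lambda),\lambda)$ is $m'=-\ell$.
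\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\textbf{Step 1: the potential.} Let
\[
\Phi_n=\E\Big[\sum_i\Big(\int_0^T\big(L(t,N^i,\tilde N^i,Q^i,0)+\tfrac\beta{2n}|Q^i|^2\big)dt+\tau|P^i_T|^2\Big)+\frac{n\beta}2\int_0^T\bar Q^2dt+nG_n(\bar P_T)\Big].
\]
The identity $\bar QQ^i-\frac1{2n}|Q^i|^2-\frac n2\bar Q^2=-\frac n2(\bar Q-Q^i/n)^2$ shows that $C^i_n-\Phi_n$ does not depend on $N^i$. So every minimizer of $\Phi_n$ is a Nash equilibrium, and every Nash equilibrium is a critical point of $\Phi_n$. Denoting deviations from the average by a hat, we have $\Phi_n=n(\Psi_n+\E[G_n(\bar P_T)])+\hat\Phi_n$, where
\[
\hat\Phi_n=\sum_i\Big(c_1\|\hat N^i\|^2+\big(c_2+\tfrac\beta{2n}\big)\|\hat Q^i\|^2+\tau\|\hat P^i_T\|^2\Big).
\]
The functional $\hat\Phi_n$ depends only on $(\hat N^i)_i$ and is strongly convex on $\{\sum_i\hat N^i=0\}$. Its only critical point is its minimizer. Comparing it with $\hat N=0$ gives
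\begin{equation}
\label{eq:hatN}
\|\hat N^i\|\le C\sqrt n .
\end{equation}
It remains to show that $a\mapsto\frac12\|a\|^2+\E[G_n(Y_T)]$ has only one critical point, and that it is a minimizer.

\textbf{Step 2: the scalar problem.} Let $K'\in C_b^\infty(\R)$, and consider
\begin{equation}
\label{eq:hjb}
U_t+\frac{\Theta_nb_n^2}{2n}U_{yy}-\frac{b_n^2}2U_y^2=0,\qquad U(T,\cdot)=K .
\end{equation}
In the time variable $s=\frac1n\int_t^T\Theta_nb_n^2$, the equation for $u=U_y$ is the viscous Burgers equation $u_s=\frac12u_{yy}-(n/\Theta_n)uu_y$, whose coefficient is continuous and bounded. By Duhamel's formula and the maximum principle, it has a global classical solution with $|u|\le\|K'\|_\infty$ and with bounded derivatives in $y$ of all orders. Integration gives a classical solution $U$ of \eqref{eq:hjb}. By the verification theorem, $U$ is the value function for the cost $\frac12\|a\|^2+\E[K(Y_T)]$, and the feedback $a_t=-b_n(t)u(t,Y_t)$ is optimal.

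Take $K=G_n$, and let $a$ be any critical point. Then $a_t=-b_n(t)\lambda_t$, with $\lambda_t=\E[G_n'(Y_T)\,|\,\cF_t]$. As in the four step scheme \cite{MPY}, set $\Delta_t=u(t,Y_t)-\lambda_t$. It\^o's formula shows that $\Delta$ has drift $b_n^2u_y\Delta$, and $\Delta_T=0$. Since $u_y$ is bounded, Gronwall's lemma applied to $\E|\Delta_t|$ gives $\Delta=0$. So $a$ is the optimal feedback, and $Y$ is the unique solution of an SDE with Lipschitz coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cavity}]
Let $a$ and $Y$ be the equilibrium processes for the profile $\bR$.

\textbf{Step 1: proof of (i), and early revelation of the outcome.} Let $y^\circ=m_n+\int_0^Tb_na\,dt$ and $\lambda^\circ=(m_n-y^\circ)/\Gamma_n$. These variables are bounded because $|a|\le Cb_n$, and $\|Y_T-y^\circ\|\le Cn^{-1/2}$. Projecting $a$ on $b_n$ in $L^2(0,T)$, we obtain
\[
\tfrac12\|a\|^2+\E[G_n(Y_T)]=\E[\Pi_{n,\bar R}(y^\circ)]+\tfrac12\|a+\lambda^\circ b_n\|^2+O(n^{-1/2}).
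\]
A suitable deterministic multiple of $b_n$ has cost $\min\Pi_{n,\bar R}+O(n^{-1/2})$. By optimality,
\begin{equation}
\label{eq:gap}
\E\big[\Pi_{n,\bar R}(y^\circ)-\min\Pi_{n,\bar R}\big]+\|a+\lambda^\circ b_n\|^2\le Cn^{-1/2},
\end{equation}
and (i) follows.

We draw two more consequences. The second derivative of $\Pi_{n,\bar R}$ is bounded, so $|\Pi_{n,\bar R}'|^2\le C(\Pi_{n,\bar R}-\min\Pi_{n,\bar R})$. Since $\Pi_{n,\bar R}'(y^\circ)=g(y^\circ)-\lambda^\circ$, we get $\|a+g(Y_T)b_n\|\le Cn^{-1/4}$. By Lemma~\ref{lem:reduction},
\begin{equation}
\label{eq:Q}
\big\|\bar Q-q(\bar R,g(Y_T))\big\|\le Cn^{-1/4}.
\end{equation}
Next, the variable $-\int_0^tb_na\big/\int_0^tb_n^2$ is $\cF_t$-measurable. By the Cauchy--Schwarz inequality, its distance to $\lambda^\circ$ is at most $\|a+\lambda^\circ b_n\|\,(\int_0^tb_n^2)^{-1/2}$. Hence
\begin{equation}
\label{eq:reveal}
\big\|Y_T-\E[Y_T\,|\,\cF_t]\big\|\le Cn^{-1/4}t^{-1/2},\qquad 0<t\le T .
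\end{equation}
In words, the outcome is decided immediately after time $0$.

\textbf{Step 2: proof of (ii).} For square integrable random coefficients $(q,\lambda)$, not necessarily adapted, and for $N\in\HH$, let
\[
j(N;q,\lambda)=\E\Big[\int_0^TL(t,N_t,\tilde N_t,Q_t,q_t)\,dt+\tau P_T^2+\lambda P_T\Big],
\]
where the states are those of producer $i$ under the control $N$. If $(q,\lambda)$ stays bounded in $L^2$, then $j\ge c_1\|N\|^2-C(1+\|N\|)$. The infimum of $j$ can then be taken over a fixed ball, and it is Lipschitz in $(q,\lambda)$.

Let $\bar Q^{-i}=\bar Q-Q^i/n$ and $\bar P^{-i}=\bar P_T-P^i_T/n$. They do not depend on the control of producer $i$. By \eqref{eq:hatN}, they are within $O(n^{-1/2})$ of the equilibrium values of $\bar Q$ and $Y_T$. By Taylor's formula, the cost of a deviation $N$ is
\[
p(R^i)+\E[h(\bar P^{-i})]+j\big(N;\bar Q^{-i},g(\bar P^{-i})\big)+O\big((1+\|N\|^2)/n\big),
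\]
and $J^i_n(\bR)$ is the infimum of this cost. Let $\epsilon=n^{-1/4}$ and $\lambda=g(\E[Y_T\,|\,\cF_\epsilon])$. By \eqref{eq:reveal}, $\|\lambda-g(Y_T)\|\le Cn^{-1/8}$. Together with \eqref{eq:Q}, this gives
\[
J^i_n(\bR)=p(R^i)+\E[h(Y_T)]+\inf_Nj\big(N;q(\bar R,\lambda),\lambda\big)+O(n^{-1/8}).
\]
Consider the \emph{delayed} problem, in which the control and the noise increments of producer $i$ are set to zero on $[0,\epsilon]$. This operation does not increase the ramping cost, and it changes the states by $O(\sqrt\epsilon\,(1+\|N\|))$ in $L^2$. So it changes the infimum by $O(\sqrt\epsilon)$. Conditionally on $\cF_\epsilon$, the delayed problem has deterministic coefficients. By Jensen's inequality the noises of the other producers are of no use in it, and its optimal control is affine, hence measurable, in $\lambda$. Its conditional value is $v(R^i,q(\bar R,\lambda),\lambda)+O(\sqrt\epsilon)$, by the same comparison. Taking expectations and replacing $\lambda$ by $g(Y_T)$ proves (ii).

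\textbf{Step 3: response to a perturbation of order $1/n$.} Let $\cV_\bR(K)$ be the minimum of $\frac12\|a\|^2+\E[K(Y_T)]$ under \eqref{eq:Y}. We claim that, for $\phi\in C_b^\infty(\R)$,
\begin{equation}
\label{eq:response}
n\big[\cV_\bR(G_n+\phi/n)-\cV_\bR(G_n)\big]=-\Theta_\nu\log\int\exp(-\phi/\Theta_\nu)\,dw+O(n^{-1/4}),
\end{equation}
where the error depends on $\phi$ only through $\|\phi\|_\infty+\|\phi'\|_\infty$.

Let $U$ and $\tilde U$ solve \eqref{eq:hjb} with $K=G_n$ and $K=G_n+\phi/n$, and let $\mathcal D=n(\tilde U-U)$. Both are value functions, so $|\mathcal D|\le\|\phi\|_\infty$. Subtracting the two equations gives
\[
\partial_t\mathcal D+\frac{\Theta_nb_n^2}{2n}\mathcal D_{yy}-b_n^2U_y\mathcal D_y=\frac{b_n^2}{2n}\mathcal D_y^2 .
\]
Along the equilibrium process we thus have
\[
d\mathcal D(t,Y_t)=\frac{Z_t^2}{2\Theta_n(t)}\,dt+Z_t\,dB_t,\qquad Z_t=b_n(t)\sqrt{\Theta_n(t)/n}\;\mathcal D_y(t,Y_t).
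\]
Set
\[
\cE_t=\exp\Big(-\frac{\mathcal D(t,Y_t)}{\Theta_n(t)}\Big),\qquad\cE^*_t=\exp\Big(-\frac{\phi(Y_T)}{\Theta_n(t)}\Big).
\]
Both stay in a fixed compact subset of $(0,\infty)$, and they agree at time $T$. In It\^o's formula for $\cE$, the terms in $Z^2$ cancel. The process $\cE^*$ is not adapted, but we can differentiate it pathwise. We obtain
\[
\cE_t=\E\Big[\cE_T+\int_t^T\frac{\dot\Theta_n}{\Theta_n}\cE_s\log\cE_s\,ds\ \Big|\ \cF_t\Big],\qquad
\cE^*_t=\cE_T+\int_t^T\frac{\dot\Theta_n}{\Theta_n}\cE^*_s\log\cE^*_s\,ds .
\]
Let $\alpha(t)=\E|\cE_t-\cE^*_t|$. Subtracting the two equations yields
\begin{equation}
\label{eq:compare}
\E\big|\cE_t-\E[\cE^*_t\,|\,\cF_t]\big|\le C\int_t^T\alpha(s)\,ds .
\end{equation}
Since $\cE^*_t$ is a Lipschitz function of $Y_T$, it follows from \eqref{eq:reveal} that
\[
\alpha(t)\le Cn^{-1/4}t^{-1/2}+C\int_t^T\alpha(s)\,ds .
\]
Gronwall's lemma gives $\int_0^T\alpha\le Cn^{-1/4}$. At $t=0$, \eqref{eq:compare} then reads $|\cE_0-\E[\cE^*_0]|\le Cn^{-1/4}$. As $\Theta_n(0)=\Theta_\nu+O(1/n)$, this is \eqref{eq:response}.

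\textbf{Step 4: proof of (iii).} Let $\bR'=(r',\bR^{-i})$, $w'=w_n(\bR')$ and $z=-\ell_n(r'-R^i)$. Passing from $\bR$ to $\bR'$ has two effects on \eqref{eq:Y}. First, $\Theta_n$ changes by $O(1/n)$. The value does not depend on the choice of the Wiener process, and with the same control and the same Wiener process this changes $Y_T$ by $O(n^{-3/2})$ in $L^2$. Second, $Y_0$ is shifted by $z/n$, which amounts to translating the terminal cost. Therefore
\[
\cV_{\bR'}(G_n+\phi/n)=\cV_\bR(G_n+\phi_z/n)+O(n^{-3/2}),
\]
where $\phi_z=\phi(\cdot+z/n)+n\big(G_n(\cdot+z/n)-G_n\big)$. The function $\phi_z$ is bounded and Lipschitz uniformly in $n$, and it equals $\phi+zg+O(1/n)$. Subtract the same identity written for $\phi=0$, and apply \eqref{eq:response} to both profiles. We find
\[
\int\exp(-\phi/\Theta_\nu)\,dw'=\frac{\int\exp(-(\phi+zg)/\Theta_\nu)\,dw}{\int\exp(-zg/\Theta_\nu)\,dw}+O(n^{-1/4}).
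\]
The choice $\phi=-\Theta_\nu\log(1+\|\varphi\|_\infty+\varphi)$ gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $(\nu,y)$ minimize the continuous function
\[
\int\big(p(r)+A_2r^2+A_0r\big)\nu(dr)+\tfrac12A_1\bar R^2+\Pi_{\bar R}(y),
\]
which is coercive in $y$. Then $y\in\cM(\bar R)$, so $\partial_{\bar R}\Pi_{\bar R}(y)=-\ell g(y)$. Varying $\nu$ toward $\delta_{r'}$ gives $V(r';\bar R,y)\ge\int V(r;\bar R,y)\,\nu(dr)$ for every $r'\in\cR$. Hence $(\nu,\delta_y)$ is a tilted equilibrium.

(ii) Consider any sequence of profiles $\bR_n$. By Theorem~\ref{thm:cavity}(i), the measures $w_n(\bR_n)$ have bounded second moments. So $(\nu_n(\bR_n),w_n(\bR_n))$ is relatively compact. By the same estimate, in any limit point $(\nu,w)$ the measure $w$ is carried by $\cM(\bar R)$. The function $V$ is continuous, with at most linear growth in $y$. Along a subsequence converging to $(\nu,w)$, parts (ii) and (iii) of Theorem~\ref{thm:cavity} therefore give
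\begin{equation}
\label{eq:key}
R_n^{i_n}\to r\ \text{ and }\ r'_n\to r'\quad\Longrightarrow\quad J^{i_n}_n(r'_n,\bR_n^{-i_n})\to\cJ(r'\,|\,r).
\end{equation}
For every $r\in\supp\nu$, there are indices $i_n$ with $R^{i_n}_n\to r$. Apply \eqref{eq:key} with $r'_n=R_n^{i_n}$ and with $r'_n=r'$. If $\bR_n$ is an $\varepsilon_n$-SPE, we obtain $\cJ(r\,|\,r)\le\cJ(r'\,|\,r)$.

(iii) Let $(\nu,w)$ be a tilted equilibrium. It suffices to find profiles such that
\begin{equation}
\label{eq:target}
\big(\nu_n(\bR_n),w_n(\bR_n)\big)\to(\nu,w),\qquad\max_i\operatorname{dist}(R^i_n,\supp\nu)\to0 .
\end{equation}
Indeed, if the largest gain from a deviation did not tend to $0$, compactness and \eqref{eq:key} would give $r\in\supp\nu$ and $r'\in\cR$ with $\cJ(r'\,|\,r)<\cJ(r\,|\,r)$.

Choose points $r^1_n,\dots,r^n_n\in\supp\nu$ whose empirical measure tends to $\nu$. If $\cM(\bar R)$ is a single point, they satisfy \eqref{eq:target}. Otherwise $\cM(\bar R)=\{y_-,y_+\}$ with $y_-<y_+$, and $0<\bar R<R^{\max}$. For $\bar R_1<\bar R_2$, the function $\Pi_{\bar R_2}-\Pi_{\bar R_1}$ is strictly increasing, so
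\begin{equation}
\label{eq:monotone}
\max\cM(\bar R_2)\le\min\cM(\bar R_1).
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,y_-]$ and to $1$ on $[y_+,\infty)$. Set $\pi(\bR)=\int\chi\,dw_n(\bR)$. Fix $s\in(0,1)$. By \eqref{eq:monotone}, $\pi$ tends to $1$ along the profiles $((1-s)r^i_n)_i$, and to $0$ along the profiles $((1-s)r^i_n+sR^{\max})_i$. By a diagonal argument, this remains true for some sequence $s=s_n\to0$.

Go from the first profile to the second by raising one coordinate at a time, in steps of size at most $1/n$. By Theorem~\ref{thm:cavity}(iii), each step changes $\pi$ by $O(n^{-1/4})$. Hence some intermediate profile $\bR_n$ satisfies $\pi(\bR_n)\to w(\{y_+\})$. Since $|R^i_n-r^i_n|\le s_nR^{\max}$, we have $\nu_n(\bR_n)\to\nu$. The limit points of $w_n(\bR_n)$ are thus carried by $\{y_-,y_+\}$, and \eqref{eq:target} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
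\textbf{Step 1: the equilibrium.} Write $K(\mathbf X_T)=nF(\mu_n)+h(\mu_n)$. The second stage game has the potential $\E[\frac12\sum_i\int_0^T|a^i|^2dt+K(\mathbf X_T)]$. Its value function is
\[
U(t,\mathbf x)=-\Theta\log\E\exp\big(-K(\mathbf x+\sqrt\Theta\,\mathbf W_{T-t})/\Theta\big),
\]
which is smooth for $t<T$ and has a bounded gradient and a bounded Hessian. The argument of Step~2 in the proof of Theorem~\ref{thm:unique} shows that the feedback $-\nabla U$ gives the only Nash equilibrium. By Girsanov's theorem, the equilibrium law of $\mathbf X$ has a density proportional to $\exp(-K(\mathbf X_T)/\Theta)$ with respect to the law of $\sqrt\Theta\,\mathbf W$.

\textbf{Step 2: concentration.} Suppose that $\nu_n(\bR_n)\to\nu$. We use Sanov's theorem with deterministic marks, which is \cite[Theorem~3.5]{DG} for the kernel $r\mapsto\delta_r\otimes\gamma$. It states that if the $X^j_T$ are independent with law $\gamma$, then $\mu_n$ satisfies a large deviation principle with speed $n$. The rate function has compact level sets. It equals $\mathcal H(\mu\,|\,\nu\otimes\gamma)$ if $\mu$ has first marginal $\nu$, and $+\infty$ otherwise. Since $F$ is bounded and continuous and $h$ is bounded, Varadhan's lemma shows that $\cM(\nu)$ is nonempty and compact, and that $\mathbf d(\mu_n,\cM(\nu))\to0$ in probability in equilibrium. So $w_n(\bR_n)$ is relatively compact, and its limit points $w$ are carried by $\cM(\nu)$.

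\textbf{Step 3: the tilt.} We have $\mu_n-\mu_n^{-i}=\frac1n(\delta_{(R^i,X^i_T)}-\mu_n^{-i})$. By Condition~\ref{cond:general},
\begin{equation}
\label{eq:increment}
n\big(F(\mu_n)-F(\mu_n^{-i})\big)+h(\mu_n)=f(R^i,X^i_T,\mu_n^{-i})+h(\mu_n^{-i})+o(1),
\end{equation}
uniformly in all the variables. Integrate out $X^i_T$ in the density of Step~1. The law of $(X^j_T)_{j\ne i}$ then has a density with respect to $\gamma^{\otimes(n-1)}$ proportional to
\[
\exp\big(-nF(\mu_n^{-i})/\Theta\big)\,\exp\big(-V(R^i;\mu_n^{-i})/\Theta+o(1)\big).
\]
The first factor does not depend on $R^i$, and $V$ is bounded and uniformly continuous. So if $w_n(\bR_n)\to w$, $R^{i_n}_n\to r$ and $r'_n\to r'$, then $w_n(r'_n,\bR_n^{-i_n})\to w^{r\to r'}$.

\textbf{Step 4: the costs.} Fix $\epsilon\in(0,T)$. Let $\mathcal B\mu$ be the law of
\[
\Big(r,\ \frac\epsilon Tx+\sqrt{\Theta\epsilon(T-\epsilon)/T}\ \xi\Big),
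\]
where $(r,x)$ has law $\mu$ and $\xi$ is an independent standard Gaussian vector. The map $\mathcal B$ is Lipschitz, and a Fourier transform in $x$ shows that it is injective. Its restriction to the compact set $\cM(\nu)$ therefore has a uniformly continuous inverse.

By Step~1, given $\mathbf X_T$ the paths are independent Brownian bridges. By the law of large numbers and the tightness from Step~2, the distance between $\mathcal B\mu_n$ and the empirical measure of the pairs $(R^j,X^j_\epsilon)$ tends to $0$ in probability. Choose $\hat\mu_n$ in a finite $1/n$-net of $\cM(\nu)$, so that $\mathcal B\hat\mu_n$ is nearest to this empirical measure. Then $\hat\mu_n$ is $\cF_\epsilon$-measurable, and $\mathbf d(\hat\mu_n,\mu_n)\to0$ in probability.

The measure $\mu_n^{-i}$ does not depend on $a^i$. So \eqref{eq:increment} and the Nash property give
\[
J^i_n(\bR_n)=p(R^i)+\E[h(\hat\mu_n)]+\inf_{a^i}\E\Big[\frac12\int_0^T|a^i|^2dt+f(R^i,X^i_T,\hat\mu_n)\Big]+o(1),
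\]
uniformly in $i$, where $\hat\mu_n$ is held fixed in the infimum. We may restrict the infimum to $\|a^i\|^2\le4\|f\|_\infty$. Switch off the control and the noise of player $i$ on $[0,\epsilon]$. This moves $X^i_T$ by $O(\sqrt\epsilon)$ in $L^2$, so it changes the infimum by an amount that tends to $0$ with $\epsilon$, uniformly in $n$. Conditionally on $\cF_\epsilon$, the Cole--Hopf formula gives the value of the delayed problem. It is the last term of $V(R^i;\hat\mu_n)$, with $T-\epsilon$ in place of $T$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain $J^i_n(\bR_n)-\E[V(R^i;\mu_n)]\to0$, uniformly in $i$.

Steps~3 and~4 prove \eqref{eq:key}, and we conclude as in the proof of Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regulator}]
With $z=y-y^*$, we have
\[
\Gamma\,\Pi_{\bar R}'(y)=z-\frac{\Gamma\bar g}2\tanh\frac{4z}{\Gamma\bar g}+\ell(\bar R-R^*).
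\]
So $\Pi_{\bar R}$ is an even function of $z$ plus $\ell(\bar R-R^*)z/\Gamma$, and $\Pi'_{\bar R}$ is strictly convex on $\{z\ge0\}$. If $\bar R<R^*$, the minimizers satisfy $z\ge0$. Since $\Pi'_{\bar R}$ is negative at $z=0$, it has exactly one zero on this half-line. The case $\bar R>R^*$ is symmetric. Thus $\cM(\bar R)$ is a single point $y(\bar R)$ for $\bar R\ne R^*$. Since $\Pi_{R^*}''(y^*)<0$, the set $\cM(R^*)$ consists of two points $y_-<y_+$. By \eqref{eq:monotone}, $y(\bar R)\ge y_+$ for $\bar R<R^*$, and $y(\bar R)\le y_-$ for $\bar R>R^*$.

By \eqref{eq:V} and Condition~\ref{cond:unprofitable},
\begin{equation}
\label{eq:dominant}
\partial_rV(r;\bar R,y)\ge d_0-\ell\bar g>0\qquad\text{for all }r,\bar R\in[0,1]\text{ and }y\in\R .
\end{equation}
Let $\nu^*=\delta_{R^*}$ in case (ii), and let $\nu^*$ be the Bernoulli law with mean $R^*$ in case (iii). Set
\[
H=h_0(y_+)-h_0(y_-)>0,\qquad\varkappa=\frac{\ell\,(g(y_-)-g(y_+))}{\Theta_{\nu^*}}>0 .
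\]
By \eqref{eq:tilt}, a deviation from $r$ to $r'$ multiplies the odds of $y_+$ against $y_-$ by $\exp(-\varkappa(r'-r))$. None of $y_\pm$, $H$, $\varkappa$ and $V-h$ depends on $\Lambda$.

\textbf{Proof of (i).} By \eqref{eq:dominant}, the investment condition holds if and only if $\nu=\delta_0$. A critical point of $\Pi_0$ satisfies $z\ge\ell R^*-\Gamma\bar g/2>0$, so there is exactly one.

\textbf{Proof of (ii).} Let $V_\pm(r)=V(r;R^*,y_\pm)-h(y_\pm)$. For $o>0$, let $w$ be the law on $\{y_-,y_+\}$ under which the odds of $y_+$ are $o/(\Lambda H)$. Then
\[
\cJ(r'\,|\,R^*)-h(y_-)=V_-(r')+\frac{\Lambda H+V_+(r')-V_-(r')}{\Lambda H+o\exp(-\varkappa(r'-R^*))}\ o\exp(-\varkappa(r'-R^*)).
\]
Let $o^*=V_-'(R^*)/\varkappa$, which is positive by \eqref{eq:dominant}. As $\Lambda\to\infty$, the right-hand side converges in $C^2[0,1]$ to $V_-(r')+o\exp(-\varkappa(r'-R^*))$, uniformly in $o\in[o^*/2,2o^*]$. This limit is strongly convex, and its derivative at $R^*$ is $\varkappa(o^*-o)$. For large $\Lambda$, the function $\cJ(\cdot\,|\,R^*)$ is therefore convex, and by the intermediate value theorem its derivative vanishes at $R^*$ for some $o$. The corresponding pair $(\delta_{R^*},w)$ is a tilted equilibrium. Condition~\ref{cond:two} holds, so Theorem~\ref{thm:main}(iii) applies.

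\textbf{Proof of (iii).} Suppose that $k$ producers build. Let $J_1(k)$ be the cost of a builder, $J_0(k)$ the cost of a non-builder, and $w_{n,k}$ the law of $\bar P_T$. They are well defined by symmetry and Theorem~\ref{thm:unique}. Let $\pi_k=\int\chi\,dw_{n,k}$, with $\chi$ as in the proof of Theorem~\ref{thm:main}. If $k_n/n\to x\ne R^*$, Theorem~\ref{thm:cavity} and \eqref{eq:dominant} give
\begin{equation}
\label{eq:away}
w_{n,k_n}\to\delta_{y(x)},\qquad\pi_{k_n}\to\mathbf 1_{\{x<R^*\}},\qquad\liminf_n\big(J_1(k_n+1)-J_0(k_n)\big)>0,
\end{equation}
the last statement being for $k_n<n$. Let $k_n^-$ be the smallest $k$ with $\pi_k\le1/2$. By \eqref{eq:away}, $k_n^-/n\to R^*$. Let $M=\sup(V-h)-\inf(V-h)$, which is finite because $g$ is bounded, and let
\[
\Lambda_0=\frac{2M}{H\tanh(\varkappa/4)} .
\]
We claim that for $\Lambda>\Lambda_0$ and large $n$,
\begin{equation}
\label{eq:claim}
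J_1(k_n^-)<J_0(k)\qquad\text{for all }k<k_n^- .
\end{equation}

Take any $k_n<k_n^-$. Along a subsequence, $k_n/n\to x\le R^*$, $\pi_{k_n}\to\pi\ge1/2$ and $\pi_{k_n^-}\to\pi'\le1/2$. If $\pi=1$ or $\pi'=0$, then $\pi-\pi'\ge1/2$. Otherwise $x=R^*$. By the definition of $k_n^-$ we have $\pi_{k_n+1}\ge\pi_{k_n^-}$, so Theorem~\ref{thm:cavity}(iii) gives
\[
\log\frac\pi{1-\pi}-\varkappa\ \ge\ \log\frac{\pi'}{1-\pi'} .
\]
The first logarithm is nonnegative and the second is nonpositive, so one of them has absolute value at least $\varkappa/2$. In all cases, $\pi-\pi'\ge\frac12\tanh(\varkappa/4)$. Since $h_0$ is increasing,
\[
\lim_n\int h_0\,dw_{n,k_n}\ge h_0(y_-)+\pi H,\qquad\lim_n\int h_0\,dw_{n,k_n^-}=h_0(y_-)+\pi'H .
\]
By Theorem~\ref{thm:cavity}(ii), $\liminf_n(J_0(k_n)-J_1(k_n^-))\ge\Lambda H(\pi-\pi')-M>0$. This proves \eqref{eq:claim}.

Let $k_n^+$ be the largest $k\le n$ with $J_1(k)\le J_0(k-1)$. Then $k_n^+\ge k_n^-$ by \eqref{eq:claim}, and $k_n^+/n\to R^*$ by \eqref{eq:away}. With $k_n^+$ builders, neither a builder nor a non-builder gains by switching, so we have an exact SPE.

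We turn to the sequential game. Since $J_1(k+1)>J_0(k)$ for $k\ge k_n^+$, backward induction shows that nobody builds once $k_n^+$ producers have built. This gives the upper bound. For the lower bound, consider a node at which $k$ producers have built and $j$ have yet to move, with $k+j\ge k_n^-$. We show by induction on $j$ that the final number of builders is at least $k_n^-$. This is clear if $j=0$. If $j\ge1$ and $k+j>k_n^-$, the induction hypothesis applies after either move. If $j\ge1$ and $k+j=k_n^-$, building leads to exactly $k_n^-$ builders by the induction hypothesis, and costs the mover $J_1(k_n^-)$. Not building leads to fewer than $k_n^-$ builders, and costs strictly more by \eqref{eq:claim}. So the mover builds. Applying this to the initial node completes the proof.
\end{proof}

\end{document}
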